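\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Est}{\mathbb E^{\rm st}}
\newcommand{\Treg}{\Theta_{\rm reg}}
\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Hypotheses testing and posterior concentration for hidden semi-Markov processes: a phase transition in the number of states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semi-Markov process with a known number $K$ of states drives a scalar signal, observed on $[0,T]$ in Gaussian white noise or through Poisson counts. The signal levels are unknown, bounded and separated. The transition hazards are unknown, bounded away from zero, and lie in a H\"older ball of order $\beta\ge2$. Distances are measured in $L^2$ on a bounded range of sojourn times. Put $\gamma_T=T^{-(2\beta+1)/(4\beta+2K+4)}$. We show that the minimax separation rate for testing the Markov hypothesis is $T^{-2\beta/(4\beta+9)}\vee\gamma_T$. The minimax estimation rate, which is also the best uniform posterior concentration rate, is $T^{-\beta/(2\beta+5)}\vee\gamma_T$. Each upper bound loses a factor $\sqrt{\log T}$ at one critical pair $(K,\beta)$. The term $\gamma_T$ is caused by very short sojourns and disappears under a generic rank condition. Under that condition we also construct robust tests and obtain posterior rates from a prior mass condition in a weak norm.
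\end{abstract}

\section{Introduction}

Semi-Markov processes (SMPs) describe systems whose next move depends on the time already spent in the current state \cite{LO}. In many applications the state is not recorded. An ion channel is seen through a noisy current, and the stress regime of a fault through the times of its earthquakes. Hidden semi-Markov models are the standard tool for such data \cite{BL,Yu}. They raise two basic questions. How large must a duration effect be before the Markov model can be rejected? How accurately can the semi-Markov kernel be learned?

For a fully observed SMP on a general state space, Barbu, Gayraud, Limnios and Votsi \cite{BGLV} built robust tests and deduced upper bounds on posterior concentration rates, extending Birg\'e \cite{B83} and Ghosal and van der Vaart \cite{GV}. They single out the choice between Markov and semi-Markov models as a central practical problem, and they state the aim of finding the smallest concentration rate. They do not give lower bounds.

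When the states are hidden, Barbu and Limnios \cite{BL} study maximum likelihood in discrete time, and Pohle et al.\ \cite{PAB} propose penalized estimators of the sojourn laws. Nonparametric theory has mostly concerned hidden Markov chains, where the infinite-dimensional parameter is the emission law; see Gassiat et al.\ \cite{GCR} for identifiability and Vernet \cite{Ve} for posterior rates. Gassiat, Le Corff and Leh\'ericy \cite{GLL} prove consistency for a nonparametric hidden kernel and leave rates open. In the ion channel literature, brief sojourns have long been known to distort inference \cite{HJC}.

This paper answers both questions for a $K$-state SMP observed through a scalar signal with unknown separated levels, in Gaussian or Poisson noise. We assume H\"older hazards bounded away from zero and use an $L^2$ loss on a bounded range of sojourn times. The main finding is that the exponents of the optimal rates depend on $K$. Each rate is the larger of two terms.

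The first term does not involve $K$. It arises because noise blurs both ends of every sojourn, which costs two derivatives. The second term arises because short visits to $K$ different levels can be weighted so that their first $K-2$ moments cancel. It governs testing for all $K\ge5$ and estimation for all $K\ge6$, and its exponent tends to zero as $K$ grows. The hardest point is not exotic: it is the Markov process whose transition rates are all equal.

The upper bounds rest on an inversion of finitely many signal moments that needs no rank condition. The lower bounds and the Bayesian theorem rest on bounds for the information carried by one hidden sojourn. Several tools are borrowed. We recover the levels by the method of moments for mixtures \cite{Li} and by the spectral method for hidden Markov models \cite{HKZ}. Moment matching is a standard source of lower bounds for mixtures \cite{WY}, and the smoothing effect of an unobserved shift is familiar from shifted curve models \cite{BG}. Quadratic tests and random alternatives follow Ingster and Suslina \cite{IS}. The Bayesian scheme is that of Ghosal et al.\ \cite{GGV}, with tests built from estimators as in Gin\'e and Nickl \cite{GN}. Proposition \ref{P1} is a form of the remote contiguity of Kleijn \cite{Kl}.

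Section 2 presents the model and the objectives. Section 3 deals with hypotheses testing and Section 4 with estimation and posterior concentration. Section 5 contains the proofs.

\section{The hidden semi-Markov framework and objectives}

\subsection{Hidden semi-Markov processes}

Let $E=\{1,\dots,K\}$, with $K\ge2$ known. Let $(J_n,S_n)_{n\ge0}$ be a Markov renewal process with $S_0=0$, a fixed law for $J_0$, and sojourn times $X_n=S_n-S_{n-1}$. The SMP is $Z_t=J_n$ for $S_n\le t<S_{n+1}$. Its kernel density is given by hazards $\alpha_{ij}$, $i\ne j$:
\[
q_{ij}=\alpha_{ij}\bar F_i,\qquad q_{ii}=0,\qquad \bar F_i=\exp\Big(-\sum_{j\ne i}\I\alpha_{ij}\Big),\qquad \I f(t):=\int_0^tf .
\]
The signal is $V_t=\mu_{Z_t}$. We observe $(Y_t)_{t\le T}$ in one of two schemes, and all results hold in both.
\begin{itemize}
\item[(G)] $dY_t=V_t\,dt+dW_t$, where $W$ is a Brownian motion independent of $Z$.
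\item[(P)] Given $Z$, $Y$ is a Poisson process with intensity $V_t$.
\end{itemize}
The parameter is $\theta=(\mu,\alpha)$. The laws $\PP_\theta$ of the observation are mutually absolutely continuous. Tests, estimators and events may also depend on an independent randomization.

Write $\|f\|_{C^\beta}$ for the maximum of the sup norms of the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and of the H\"older constant of order $\beta-\lceil\beta\rceil+1$ of the last one. Fix $\beta\ge2$, $a>0$ and $A>Ka$. The set $\Theta$ is defined by two assumptions.
\begin{itemize}
\item[\bf A1] For all $i\ne j$, $\alpha_{ij}\ge a$ and $\|\alpha_{ij}\|_{C^\beta(\R^+)}\le A$.
\item[\bf A2] $\mu_1\ge a$, $\mu_{i+1}-\mu_i\ge a$ for $i<K$, and $\mu_K\le A$.
\end{itemize}
The Markov model $\M\subset\Theta$ consists of the parameters with constant hazards.

Under {\bf A1}, $Z$ has a stationary version (see Lemma \ref{Lavg}). Let $\phi_{ik}$ be its mean number of jumps from $i$ to $k$ per unit time, and define the $K\times K$ matrix
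\[
R_{ik}=\phi_{ik}(\mu_k-\mu_i).
\]
For fixed levels, $\det R=0$ is a nontrivial polynomial condition on the flows. Indeed, take the constant hazards $\omega+\tau\one\{k=i+1\bmod K\}$. The stationary law is then uniform, and $\det R$ is a polynomial of degree exactly $K$ in $\tau$. We can therefore fix $a_0>0$ so small that, for some Markov parameter with rates in $(a,A)$, the smallest singular value of $R$ exceeds $a_0$. We call $\theta\in\Theta$ \emph{regular}, and write $\theta\in\Treg$, if the following holds.
\begin{itemize}
\item[\bf H1] Either $K\le3$, or the smallest singular value of $R$ is at least $a_0$.
\end{itemize}
This hypothesis is used only where it is stated.

\subsection{Objectives}

Fix $L>0$. The loss is
\[
d^2(\theta,\theta')=|\mu-\mu'|^2+\sum_{i\ne j}\int_0^L(\alpha_{ij}-\alpha'_{ij})^2 .
\]
Under {\bf A1}, replacing $\alpha_{ij}$ by $q_{ij}$ or $\sqrt{q_{ij}}$ changes $d$ by a bounded factor. Thus the second term is equivalent to the squared Hellinger semi-distance of \cite{BGLV}, restricted to sojourns shorter than $L$. As in that paper, a second distance measures the radius of alternatives:
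\[
d_\star^2(\theta,\theta')=|\mu-\mu'|^2+\|\alpha-\alpha'\|_\star^2,\qquad
\|f\|_\star^2=\int_0^\infty(\I^2f)(t)^2\,(1+t^{-2})e^{-at/2}\,dt .
\]
For arrays, squared norms are summed over the entries.

Our objective is to find the best rates, in $d$, for testing $\M$ and for posterior concentration. They involve
\[
\rho_T=T^{-\frac{2\beta}{4\beta+9}},\qquad r_T=T^{-\frac{\beta}{2\beta+5}},\qquad \gamma_T=T^{-\frac{2\beta+1}{4\beta+2K+4}} .
\]
Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $K,\beta,a,A,a_0,L$. They may change from line to line.

\section{Hypotheses testing for hidden semi-Markov processes}

\subsection{Robust tests}

The first result shows that the observation depends on the hazards only weakly, through their second primitives.

\begin{Proposition}\label{P1}
For all $\theta,\theta'\in\Theta$, all $T\ge1$ and every event $\A$ of the observation,
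\[
\PP_{\theta'}(\A)\le Ce^{CTd_\star^2(\theta,\theta')}\big(\PP_\theta(\A)+e^{-T}\big)^{c}.
\]
\end{Proposition}

This inequality makes every exponentially powerful test robust. It also replaces the Kullback--Leibler neighbourhoods of the usual Bayesian theory.

\begin{Proposition}\label{P2}
There is a constant $\xi>0$ with the following property. Let $0<\epsilon\le1$, $\theta_0\in\Treg$ and $\theta_1\in\Theta$, with $d(\theta_0,\theta_1)\ge\epsilon^{\beta/(\beta+2)}$. Then some test $\psi$ satisfies
\[
\E_{\theta_0}\psi\le Ce^{-cT\epsilon^2},\qquad
\sup_{\theta\in\Theta:\ d_\star(\theta,\theta_1)\le\xi\epsilon}\E_\theta(1-\psi)\le Ce^{-cT\epsilon^2}.
\]
\end{Proposition}

\subsection{Testing the Markov hypothesis}

For $\Theta'\subset\Theta$, define the testing risk
\[
\mathcal R_T(\epsilon)=\inf_\psi\Big\{\sup_{\theta\in\M}\E_\theta\psi+\sup_{\theta\in\Theta':\ d(\theta,\M)\ge\epsilon}\E_\theta(1-\psi)\Big\}.
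\]
Both hypotheses are composite, and the levels are unknown under both.

\begin{Theorem}\label{T1}
Let $(\Theta',\epsilon_T)$ be either $(\Theta,\rho_T\vee\gamma_T)$ or $(\Treg,\rho_T)$. Then
\[
\lim_{M\to\infty}\limsup_{T\to\infty}\mathcal R_T(M\epsilon_T)=0
\qquad\text{and}\qquad
\lim_{M\to0}\liminf_{T\to\infty}\mathcal R_T(M\epsilon_T)=1,
\]
with one exception: if $\Theta'=\Theta$ and $(K,\beta)=(4,9/2)$, the first limit is asserted for $\epsilon_T\sqrt{\log T}$ in place of $\epsilon_T$.
\end{Theorem}

\subsection{Particular cases}

The term $\gamma_T$ exceeds $\rho_T$ exactly when $(4K-14)\beta>9$.
\begin{itemize}
\item \textsc{Two or three states.} The separation rate over $\Theta$ is $\rho_T$. For a directly observed density, the classical rate is $T^{-2\beta/(4\beta+1)}$ \cite{IS}.
\item \textsc{Four states.} The rate is $\rho_T$ for $\beta<9/2$ and $\gamma_T$ for $\beta>9/2$.
\item \textsc{Five or more states.} The rate is $\gamma_T$ for every $\beta\ge2$. The lower bound holds even if the levels and the Markov null are known.
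\end{itemize}

\section{Posterior concentration rates for hidden semi-Markov kernels}

For a prior $\Pi_T$, let $\Pi_T(\cdot\mid Y)$ be the posterior distribution. We first identify the best rate that any prior can achieve uniformly.

\begin{Theorem}\label{T2}
Let $(\Theta',\epsilon_T)$ be either $(\Theta,r_T\vee\gamma_T)$ or $(\Treg,r_T)$, and let $T$ be large.
\begin{itemize}
\item[(i)] There are an estimator $\hat\theta$ and a prior $\Pi_T$ on $\Theta'$ such that
\[
\sup_{\theta\in\Theta'}\E_\theta\, d^2(\hat\theta,\theta)\le C\epsilon_T^2,\qquad
\sup_{\theta\in\Theta'}\E_\theta\int d^2(\theta',\theta)\,\Pi_T(d\theta'\mid Y)\le C\epsilon_T^2 .
\]
If $\Theta'=\Theta$ and $(K,\beta)=(5,5/2)$, both bounds are multiplied by $\log T$.
\item[(ii)] For every estimator $\hat\theta$ and every prior $\Pi_T$,
\[
\sup_{\theta\in\Theta'}\PP_\theta\big(d(\hat\theta,\theta)\ge c\epsilon_T\big)\ge\tfrac14,\qquad
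\sup_{\theta\in\Theta'}\E_\theta\,\Pi_T\big(d(\cdot,\theta)\ge c\epsilon_T\mid Y\big)\ge\tfrac14 .
\]
\end{itemize}
\end{Theorem}

The prior in (i) comes from a fixed point argument. At regular parameters, a mass condition suffices.

\begin{Theorem}\label{T3}
Let $\theta_0\in\Treg$, and let $\epsilon_T\to0$ with $\epsilon_T\ge T^{-(\beta+2)/(2\beta+5)}$. Let $\Pi_T$ be priors on $\Theta$ such that
\begin{itemize}
\item[\bf H2] for some $c_0>0$, $\ \Pi_T\big(d_\star(\cdot,\theta_0)\le\epsilon_T\big)\ge e^{-c_0T\epsilon_T^2}$.
\end{itemize}
Then, for $M$ large enough,
\[
\E_{\theta_0}\,\Pi_T\big(d(\cdot,\theta_0)>M\epsilon_T^{\beta/(\beta+2)}\mid Y\big)\longrightarrow0 .
\]
Moreover, one prior, independent of $T$, satisfies {\bf H2} at every $\theta_0$ with $\epsilon_T=T^{-(\beta+2)/(2\beta+5)}$. Its posterior concentrates at rate $r_T$ at every regular parameter.
\end{Theorem}

We add some comments on these results.
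\begin{itemize}
\item The term $\gamma_T$ exceeds $r_T$ exactly when $(2K-8)\beta>5$. The transition thus occurs at $K=5$ for estimation, and at $K=4$ for testing.
\item In Theorem \ref{T3}, {\bf H1} concerns only the true parameter. The prior may charge all of $\Theta$.
\item The procedures use $K$, $\beta$ and the bounds in {\bf A1}--{\bf A2}. We do not treat adaptation, and we do not know whether the two logarithmic factors are needed.
\end{itemize}

\section{Proofs}

\subsection{Proof of Proposition \ref{P1}}\label{S1}

We start with a bound on what $Y$ reveals about a locally uncertain signal.

\begin{Lemma}\label{Lmix}
Let $z$ have law $\varpi$. Given $z$, let $Y$ be generated on a bounded interval from a signal $V_z$ with values in $[a,A]$. Suppose that all the $V_z$ coincide outside a set $\mathcal U$ of measure at most $5$. There is a function $V_*$ with values in $[a,A]$ such that, with $f_z=V_z-V_*$ in {\rm(G)} and $f_z=(V_z-V_*)/\sqrt{V_*}$ in {\rm(P)}, every bounded $s$ satisfies
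\begin{align}
\E\big[\E(s(z)\mid Y)^2\big]&\le C\iint s(z)s(z')\exp\Big(\int_{\mathcal U}f_zf_{z'}\Big)\varpi(dz)\varpi(dz')\label{gram}\\
&=C\sum_{p\ge0}\frac1{p!}\int_{\mathcal U^p}\Big(\int s(z)\prod_{l=1}^pf_z(u_l)\,\varpi(dz)\Big)^2du .\label{series}
\end{align}
\end{Lemma}

\begin{proof}
Let $V_*$ be the pointwise mean of $V_z$ under $\varpi$, arithmetic in (G) and geometric in (P). Let $\Lambda_z$ be the likelihood ratio of $V_z$ to $V_*$. The stochastic integral in $\log\Lambda_z$ has $\varpi$-average zero, and the remaining term is bounded. Jensen's inequality gives $\int\Lambda_z\,d\varpi\ge c$. Hence, with $\E_*$ referring to the signal $V_*$,
\[
\E\big[\E(s\mid Y)^2\big]=\E_*\frac{(\int s\Lambda_z\,d\varpi)^2}{\int\Lambda_z\,d\varpi}\le C\,\E_*\Big(\int s\Lambda_z\,d\varpi\Big)^2 .
\]
In both schemes $\E_*\Lambda_z\Lambda_{z'}=\exp\int f_zf_{z'}$. This gives \eqref{gram}, and expanding the exponential gives \eqref{series}.
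\end{proof}

\subsubsection*{Scores and blocks}

The number of jumps before $T$ is dominated by a Poisson variable of mean $KAT$. Choose $n\asymp T$ such that $\PP_\theta(S_n\le T)\le e^{-T}$ on $\Theta$. In the \emph{stopped model}, the signal is frozen after $S_n$. This changes the probability of any event of the observation by at most $e^{-T}$.

Perturb the hazards in a bounded direction $b=(b_{ij})$, and put $b_i=\sum_{j\ne i}b_{ij}$. The score of the $m$-th sojourn is
\begin{equation}\label{score}
s_m=\frac{g_{ij}(X_m)}{\alpha_{ij}(X_m)},\qquad g_{ij}=b_{ij}-\alpha_{ij}\,\I b_i,\qquad (i,j)=(J_{m-1},J_m).
\end{equation}
It is centred given the past. In the stopped model, the derivative of $\PP(\A)$ in direction $b$ is $\E[\one_\A\sum_{m\le n}s_m]$. Differentiation under the integral is justified by $q_{ij}(t)\le Ae^{-at}$.

For $2\le m\le n-1$, \emph{block $m$} consists of sojourns $m-1,m,m+1$. Let $x$ and $y$ be the fractional parts of $X_{m-1}$ and $X_{m+1}$. The \emph{revealed variables} of the block are
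\[
J_{m-2},\dots,J_{m+1},\qquad\lfloor X_{m-1}\rfloor,\quad\lfloor X_{m+1}\rfloor,\qquad\ell=x+X_m+y .
\]
They determine the length of the block. Let $\bar s_m$ be the conditional expectation of $s_m$ given these variables and the increments of $Y$ during the block.

Call $I\subset\{2,\dots,n-1\}$ \emph{sparse} if its elements differ by at least $3$, so that their blocks are disjoint. Condition on $Y$, on all states, on the sojourn times outside these blocks, and on the revealed variables of these blocks. The joint density of the pairs $(x,y)$ then factorizes over the blocks. Therefore, for distinct $m,m'\in I$ and any two directions,
\begin{equation}\label{hide}
\E[\one_\A s_m]=\E[\one_\A\bar s_m],\qquad \E[\one_\A s_ms_{m'}]=\E[\one_\A\bar s_m\bar s_{m'}].
\end{equation}
Given everything before block $m$, the law of the block depends only on $J_{m-2}$. So $(\bar s_m)_{m\in I}$ is a martingale difference sequence.

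\begin{Lemma}\label{Lblock}
For $\theta\in\Theta$ and bounded $b$, $\ \E_\theta[\bar s_m^2e^{a\ell/2}\mid J_{m-2}]\le C\|b\|_\star^2$.
\end{Lemma}

\begin{proof}
Fix the revealed variables. Put $\bar\ell=\ell\wedge1$, $g=g_{ij}$ and $\Gamma=\I^2g$, where $g$ and $\Gamma$ vanish on the negative half-line. On $\{(x,y)\in[0,1]^2:x+y<\ell\}$, the density of $(x,y)$ is proportional to $v(x,y)\alpha_{ij}(\ell-x-y)$. Here $v$ is
\[
q_{J_{m-2}i}(\lfloor X_{m-1}\rfloor+x)\;\bar F_i(\ell-x-y)\;q_{jJ_{m+1}}(\lfloor X_{m+1}\rfloor+y),
\]
divided by its value at $(0,0)$. Extend the hazards to negative times by their values at $0$. By {\bf A1}, the functions $v$, $1/v$, $\partial_xv$, $\partial_yv$ and $\partial_x\partial_yv$ are bounded by $C$ on the unit square. The normalizing constant is thus $\asymp\bar\ell^{\,2}$. Summing over the integer parts, the density of $\ell$ given $J_{m-2}$ is at most $C\bar\ell^{\,2}e^{-a\ell}$.

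We have $g(\ell-x-y)=\partial_x\partial_y\Gamma(\ell-x-y)$. Two integrations by parts give, for every rectangle $Q\subset[0,1]^2$,
\begin{equation}\label{rect}
\Big|\int_Qv(x,y)g(\ell-x-y)\,dx\,dy\Big|\le C\sum_{(x,y)\text{ corner of }Q}|\Gamma(\ell-x-y)|+C\int_{\ell-2}^\ell|\Gamma| .
\end{equation}

Measure time from $S_{m-2}+\lfloor X_{m-1}\rfloor$. At $u\in[0,\ell]$ the signal is
\[
\mu_i+(\mu_{J_{m-2}}-\mu_i)\one\{u<x\}+(\mu_j-\mu_i)\one\{u\ge\ell-y\}.
\]
It is uncertain only on $\mathcal U=[0,\ell]\cap([0,1]\cup[\ell-1,\ell])$. We apply \eqref{series} with $z=(x,y)$.

For fixed $u_1,\dots,u_p$, the lines $x=u_l$ and $y=\ell-u_l$ cut the square into at most $(p+1)^2$ rectangles. On each of them, $\prod_lf_z(u_l)$ is constant and bounded by $C^p$. At a corner, $\ell-x-y$ lies in $[\ell-2,\ell]$ and has one of three forms:
\begin{itemize}
\item $\ell$, $\ell-1$ or $\ell-2$;
\item a constant plus or minus some $u_l$;
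\item $u_{l'}-u_l$, which gives $\Gamma(0)=0$ if $l=l'$.
\end{itemize}
In the last two cases, the integral over $\mathcal U^p$ of the squared corner value is at most $2^p\int_{\ell-2}^\ell\Gamma^2$. By \eqref{rect}, the $p$-th term of \eqref{series} is at most $C^{p+1}\bar\ell^{-4}\Upsilon(\ell)/p!$, where
\[
\Upsilon(\ell)=\Gamma(\ell)^2+\Gamma(\ell-1)^2+\Gamma(\ell-2)^2+\int_{\ell-2}^\ell\Gamma^2 .
\]
Summing over $p$ and integrating over the revealed variables, we obtain
\[
\E[\bar s_m^2e^{a\ell/2}\mid J_{m-2}]\le C\sum_{i\ne j}\int_0^\infty\bar\ell^{-2}e^{-a\ell/2}\Upsilon(\ell)\,d\ell\le C\sum_{i\ne j}\|g_{ij}\|_\star^2 .
\]

Finally,
\[
\I^2g_{ij}=\I^2b_{ij}-\I(\alpha_{ij}\I^2b_i)+\I^2(\dot\alpha_{ij}\I^2b_i),
\]
where $\dot\alpha_{ij}$ is the derivative of $\alpha_{ij}$. The operator $\I$ is bounded on $L^2((1+t^{-2})e^{-at/2}dt)$, by Hardy's inequality on $[0,1]$ and Young's inequality for the exponential weight. Hence $\|g_{ij}\|_\star\le C\|b\|_\star$.
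\end{proof}

\subsubsection*{Comparison of probabilities}

Suppose first that $\mu=\mu'$. Let $b=\alpha'-\alpha$ and $H=1+T\|b\|_\star^2$. Let $p(\tau)$ be the probability of $\A$ in the stopped model with hazards $\alpha+\tau b$, $0\le\tau\le1$. These laws are equivalent, so we may assume $p>0$.

By \eqref{hide}, $p'(\tau)$ is a sum of five terms $\E[\one_\A N]$. The variable $N$ is $s_1$, $s_n$, or the sum of the $\bar s_m$ over a residue class modulo $3$. We have $|s_m|\le C(1+X_m)$ and $|\bar s_m|\le C(1+\ell)$. Use $e^x\le1+x+x^2e^{|x|}$ and Lemma \ref{Lblock}, block after block. For a small constant $\lambda>0$ and each of the five variables, this gives
\[
\log\E e^{\pm\lambda N}\le CH .
\]

Put $u=-\log p$. Jensen's inequality gives $\lambda|\E[N\mid\A]|\le u+CH$, so $|u'|\le C(u+H)$. By Gronwall's lemma, $u(1)\ge e^{-C}u(0)-H$. That is, $p(1)\le e^Hp(0)^c$. Undoing the stopping proves the proposition when $\mu=\mu'$.

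If only the levels change, the likelihood ratio given $Z$ has second moment at most $e^{CT|\mu-\mu'|^2}$. The Cauchy--Schwarz inequality then gives $\PP_{\theta'}(\A)\le e^{CT|\mu-\mu'|^2}\PP_\theta(\A)^{1/2}$. Making the two changes in turn completes the proof. \qed

\subsection{Technical lemmas on signal moments}\label{S2}

A \emph{window} is a time interval of length $L+3$. A \emph{window statistic} is a function of the increments of $Y$ on a window. We write $\Est$ for expectation under the stationary version of $Z$, and $\E_k$ for expectation when $Z$ enters state $k$ at time $0$.

\begin{Lemma}\label{Lavg}
Let $\theta\in\Theta$.
\begin{itemize}
\item[(i)] For $f$ square integrable on the $p$-th power of a window, there is a window statistic $\zeta$, linear in $f$ and free of $\theta$, with
\[
\E[\zeta\mid Z]=\int f(t)V_{t_1}\cdots V_{t_p}\,dt,\qquad\E[\zeta^2\mid Z]\le C_p\|f\|_2^2 .
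\]
\item[(ii)] Let $\zeta$ be a window statistic with $\E[\zeta^2\mid Z]\le1$, and let $\bar\zeta$ be its average over $N$ consecutive windows. Conditionally on the past of $(Z,Y)$ before these windows, $\E(\bar\zeta-\Est\zeta)^2\le C/N$. If also $|\zeta|\le1/\epsilon$ with $0<\epsilon\le1$, then
\[
\PP(|\bar\zeta-\Est\zeta|\ge\epsilon)\le Ce^{-cN\epsilon^2}.
\]
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Sum the iterated It\^o integrals of $f$ against $dY$ over the $p!$ orderings of the variables. Given $Z$, $dY-V\,dt$ is the increment of a martingale with predictable variation at most $C\,dt$. Both claims follow by induction on $p$.

(ii) The state and the time since the last jump form a Markov process. From any starting point, and for any $k$, its law at time $1$ has density at least $c$ on $\{k\}\times[0,1/3]$. To see this, use {\bf A1} on paths with one or two jumps. This Doeblin condition gives a stationary version with $\PP(Z_0=k)\ge c$, and uniform geometric convergence to it.

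Let $H_l$ be the conditional mean given $Z$ of the statistic on window $l$, so that $|H_l|\le1$. By the geometric convergence, the Doob martingale of $\sum_l(H_l-\Est\zeta)$ has initial value and increments bounded by $C$. Given $Z$, the differences between the statistics and the $H_l$ are independent and centred, with variance at most $1$. This gives the second moment bound. The inequalities of Azuma and Bernstein give the tail bound.
\end{proof}

\subsubsection*{The moments}

Fix a $C^\infty$ probability density $w$ with compact support in $(0,1)$, and a small $\delta\in(0,1)$ to be chosen below. For $s<t$, put
\[
\bar V(s,t)=\int\frac1{t-s}\,w\Big(\frac{u-s}{t-s}\Big)V_u\,du .
\]
Let $\Phi_s$ be the column vector $(\bar V(s-\delta,s)^l)_{0\le l<K}$, and $\Psi_t$ the row vector $(\bar V(t,t+\delta)^l)_{0\le l<K}$. Write $\Delta V_t$ for the jump of $V$ at $t$. Define $K\times K$ matrices by their rows or columns:
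\[
\mathsf U_{k\cdot}=\Est[\one\{Z_0=k\}\Psi_0],\quad
\mathsf V_{\cdot k}=\Est\sum_{0<s\le1}\Phi_s\,\Delta V_s\,\one\{Z_s=k\},\quad
\mathsf W_{k\cdot}=\E_k\Psi_0 .
\]
The first column of $\mathsf W$ consists of ones. Let $D={\rm diag}(\mu)$, let $\mathsf M=(\mu_k^l)_{k,l}$ be the Vandermonde matrix, and let $\pi$ be the stationary law of $Z$. Since the hazards are bounded,
\begin{equation}\label{small}
\mathsf U={\rm diag}(\pi)\mathsf M+O(\delta),\qquad\mathsf V=\mathsf M^\top R+O(\delta),\qquad\mathsf W=\mathsf M+O(\delta).
\end{equation}
Also $a\pi_i\le\phi_{ik}\le A$ for $i\ne k$.

Define matrix functions $B_p$ by
\[
\int g(t)B_p(t)_{kj}\,dt=\E_k\sum_{t>0}g(t)\,\bar V(0,t)^p\,\Delta V_t\,\one\{Z_t=j\}.
\]
Separating the first jump from the later ones gives
\begin{equation}\label{Bp}
B_p=D^p(qD-Dq)+\tilde B_p .
\end{equation}
Here $\tilde B_p(t)$ is a sum over paths with $n\ge1$ jumps inside $(0,t)$. Each term is an integral of $n+1$ factors $q$, times a bounded polynomial in $\mu$, over a simplex of volume $t^n/n!$. Let primes refer to a second parameter $\theta'$. Changing one factor at a time gives
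\begin{equation}\label{volt}
|\tilde B_p-\tilde B_p'|(t)\le C|\mu-\mu'|+C\int_0^t|q-q'|,\qquad t\le L,\quad p\le K .
\end{equation}

We use three families of moments, containing zero, one and two jumps of $V$:
\[
G^0_p(t)=\Est[\bar V(0,t)^p\Psi_0],\quad
G^1_p(t)=\sum_k\mathsf V_{\cdot k}\,\E_k[\bar V(0,t)^p\Psi_0],\quad
G^2_p(t)=\mathsf VB_p(t)\mathsf W .
\]
The limits of the first two at $t=0$ are
\begin{equation}\label{zero}
G_p^0(0)=\sum_k\mu_k^p\,\mathsf U_{k\cdot},\qquad G_p^1(0)=\mathsf VD^p\mathsf W .
\end{equation}
We collect moments in a vector $\G_\theta$, and attach to it an integer $m$, in one of two ways.
\begin{itemize}
\item \emph{Full vector:} $m=(K-3)\vee0$ and $\G_\theta=\big((G^0_p(0))_{p\le K},(G^1_p(0))_{p<K},(G^2_p)_{p\le m}\big)$.
\item \emph{Reduced vector:} $m=0$ and $\G_\theta=(G^1_0(0),G^1_1(0),G^2_0)$.
\end{itemize}
The reduced vector is used for statements on $\Treg$ when $K\ge4$, and the full vector otherwise. Thus $m=0$ in every statement on $\Treg$. In both cases, $\G_\theta$ lies in a Hilbert space $\mathcal K=\R^{d_1}\times L^2([0,L])^{d_2}$.

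\begin{Lemma}\label{Linv}
One can choose $\delta$, independently of $\beta$, such that
\[
d(\theta,\theta')\le C\|\G_\theta-\G_{\theta'}\|.
\]
For the full vector this holds for all $\theta,\theta'\in\Theta$. For the reduced vector it holds for $\theta\in\Treg$ and $\theta'\in\Theta$.
\end{Lemma}

\begin{proof}
{\bf Step 1: an injectivity property.} We claim that
\begin{equation}\label{obs}
\sum_{p\le m}|RD^px|\ge c|x|\qquad\text{for all $x\in\R^K$ with a zero coordinate.}
\end{equation}
For the reduced vector this follows from {\bf H1}. For $K=2$ it holds because $R$ is antidiagonal.

Let $K\ge3$, fix $j$, and put
\[
\mathcal N_p=\{x:\ x_j=0,\ RD^lx=0\text{ for all }l\le p\}.
\]
On the coordinates other than $j$, row $j$ of $R$ has no zero entry, while any other row has exactly one and is not null. Hence $\dim\mathcal N_0\le K-3$.

If $\mathcal N_{p+1}=\mathcal N_p\ne\{0\}$, this space is invariant under $D$. As the levels are distinct, it contains a coordinate vector. This is impossible because no column of $R$ is null. So the dimension drops at each step until it reaches zero, and $\mathcal N_{K-3}=\{0\}$. Compactness of the range of $\mu$ and of $(\phi_{ik})\in[c,A]^{K(K-1)}$ gives \eqref{obs}.

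By \eqref{small}, we can choose $\delta$ such that \eqref{obs} holds with $\mathsf V$ in place of $R$, and such that $\mathsf U$ and $\mathsf W$ have bounded inverses. For the reduced vector, we also make $\mathsf V^{-1}$ bounded at $\theta$. Put $\varepsilon=\|\G_\theta-\G_{\theta'}\|$. Since $d$ is bounded, we may assume that $\varepsilon$ is small. Call a quantity \emph{stable} if its values at $\theta$ and $\theta'$ differ by $O(\varepsilon)$.

{\bf Step 2: $\mu$, $\mathsf V$ and $\mathsf W$ are stable.} Consider the full vector. Write $\prod_k(x-\mu_k)=x^K-\sum_{p<K}\lambda_px^p$. By \eqref{zero},
\[
G_K^0(0)=\sum_{p<K}\lambda_pG_p^0(0).
\]
The matrix of this linear system is $\mathsf M^\top\mathsf U$, so the $\lambda_p$ are stable. Thus $\prod_k|\mu_j'-\mu_k|=O(\varepsilon)$ for each $j$. Both sets of levels are ordered and separated, so $\mu$ is stable.

The Vandermonde system $G_p^1(0)=\sum_k\mu_k^p\mathsf V_{\cdot k}\mathsf W_{k\cdot}$, $p<K$, now shows that each matrix $\mathsf V_{\cdot k}\mathsf W_{k\cdot}$ is stable. Its first column is $\mathsf V_{\cdot k}$, which has norm at least $c$ by Step 1. Hence $\mathsf V$ and $\mathsf W$ are stable.

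Consider the reduced vector. The matrix $G^1_0(0)=\mathsf V\mathsf W$ has a bounded inverse at $\theta$, and hence at $\theta'$. So $G^1_0(0)^{-1}G^1_1(0)=\mathsf W^{-1}D\mathsf W$ is stable. Its characteristic polynomial shows, as above, that $\mu$ is stable.

The matrix $X=\mathsf W'\mathsf W^{-1}$ satisfies $XD-D'X=O(\varepsilon)$, so its off-diagonal entries are $O(\varepsilon)$. Its rows sum to one, so it is within $O(\varepsilon)$ of the identity. Thus $\mathsf W$, and then $\mathsf V$, are stable.

{\bf Step 3: the kernel is stable.} By Step 2, the function $\Delta=\sum_{p\le m}|\mathsf V(B_p-B_p')|$ has norm $O(\varepsilon)$ in $L^2([0,L])$. Column $j$ of $(q-q')D-D(q-q')$ has entries $(\mu_j-\mu_k)(q-q')_{kj}$, and its $j$-th entry is zero. Step 1, \eqref{Bp} and \eqref{volt} give
\[
|q-q'|(t)\le C\Delta(t)+C\varepsilon+C\int_0^t|q-q'| .
\]
By Gronwall's lemma, $\|q-q'\|_{L^2([0,L])}=O(\varepsilon)$. Finally $\alpha_{ij}=q_{ij}/\bar F_i$, where $\bar F_i=1-\sum_j\I q_{ij}\ge c$ on $[0,L]$.
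\end{proof}

\subsubsection*{Estimation of the moments}

Let $\eta>0$ be small. Partition $[0,L]$ into intervals $I$, of length $h_I$ and right endpoint $t_I$. Let $\mathcal K_0\subset\mathcal K$ be the subspace in which the functions are polynomials of degree less than $\beta$ on each $I$. Let $\Sigma$ be the operator that vanishes on $\mathcal K_0^\perp$, multiplies $\R^{d_1}$ by $\eta^{-m-4}$, and multiplies the polynomials on $I$ by $h_I^{-4}t_I^{-m}$.

\begin{Lemma}\label{Lest}
There is a window statistic $\Xi$ with values in $\mathcal K_0$ such that, for all $\theta\in\Theta$ and $x\in\mathcal K$,
\[
\|\Est_\theta\Xi-\G_\theta\|^2\le C\Big(\eta^{2\beta+2}+\sum_Ih_I^{2\beta+1}\Big),\qquad
\E_\theta[\langle\Xi,x\rangle^2\mid Z]\le C\langle\Sigma x,x\rangle .
\]
\end{Lemma}

\begin{proof}
{\bf Step 1: smoothness.} In the path expansion of $B_p(t)$, write the $n$ interior jump times as $tx_1<\dots<tx_n$. Then $\bar V(0,t)$ does not depend on $t$, the Jacobian is $t^n$, and each sojourn time is a multiple of $t$ with coefficient at most $1$. The $n$-th term has $C^\beta([0,L])$ norm at most $C^{n+1}/n!$. So $\|G^2_p\|_{C^\beta([0,L])}\le C$.

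Let $G$ be $G^0_p$ or $G^1_p$. Then $G(t)-G(0)$ is a combination of expectations of $(\bar V(0,t)^p-V_0^p)\Psi_0$, which vanishes if there is no jump in $(0,t)$. For $t\le\delta$, expand over $n\ge1$ jumps at times $tx_l$ and $n'\ge0$ jumps at times $t+(\delta-t)y_l$, where $x_l,y_l\in(0,1)$. The Jacobian is $t^n(\delta-t)^{n'}$, the sojourn times are affine in $t$ with bounded slopes, and $\Psi_0$ is smooth in $t$.

The path density is a product of factors $q_{ij}$ and one factor $\bar F_j$. Under $\Est$, the first factor $q_{kj}(x)$ is replaced by $(\sum_i\phi_{ik})\int_x^\infty q_{kj}$. After division by $t$, each term has $C^\beta$ norm at most $C^{n+n'}/(n!\,n'!)$. Hence
\[
G(t)=G(0)+t\tilde G(t),\qquad\|\tilde G\|_{C^\beta([0,\delta])}\le C .
\]

{\bf Step 2: values at zero.} Choose $\lambda_1,\dots,\lambda_{\lceil\beta\rceil+1}$ with $\sum_l\lambda_l=1$ and $\sum_l\lambda_ll^i=0$ for $1\le i\le\lceil\beta\rceil$. By Step 1,
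\[
\sum_l\lambda_lG(l\eta)=G(0)+O(\eta^{\beta+1}).
\]
The kernel defining $\bar V(s,t)$ has squared $L^2$ norm $C/(t-s)$. Each derivative in $s$ or $t$ costs a further factor $C(t-s)^{-2}$. So the entries of $G^0_p(t)$ are stationary means of integrals as in Lemma \ref{Lavg}(i), with $\|f\|_2^2\le Ct^{-p}$.

By the renewal property at a jump and integration by parts,
\begin{align*}
G^1_p(t)&=\Est\int w(s)\Phi_s\bar V(s,s+t)^p\Psi_s\,dV_s\\
&=-\Est\int\partial_s\big[w(s)\Phi_s\bar V(s,s+t)^p\Psi_s\big]V_s\,ds .
\end{align*}
This has the same form, with $\|f\|_2^2\le Ct^{-p-2}$. For $t=l\eta$ and the values of $p$ that occur in $\G_\theta$, both bounds are at most $C\eta^{-m-4}$. This defines the coordinates of $\Xi$ in $\R^{d_1}$.

{\bf Step 3: the functions.} Let $g$ be smooth with compact support in $(0,L)$. The renewal property at two jumps and integration by parts give
\begin{align*}
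\int gG^2_p&=\Est\iint w(s)g(t-s)\Phi_s\bar V(s,t)^p\Psi_t\,dV_s\,dV_t\\
&=\Est\iint\partial_s\partial_t\big[w(s)g(t-s)\Phi_s\bar V(s,t)^p\Psi_t\big]V_sV_t\,ds\,dt .
\end{align*}
The kernel $f$ of each entry is linear in $g$ and satisfies
\begin{equation}\label{var}
\|f\|_2^2\le C\int_0^Lt^{-p}\big(g''(t)^2+t^{-2}g'(t)^2+t^{-4}g(t)^2\big)dt .
\end{equation}

Take an orthonormal basis $(e_l)$ of the polynomials of degree less than $\beta$ on $[0,1]$. Take $g_l\in C_c^\infty(1/2,1)$ with $\int g_le_{l'}=\one\{l=l'\}$. Rescale both to each $I$, preserving $L^2$ norms. The map $F\mapsto\sum_{I,l}\langle F,g_{I,l}\rangle e_{I,l}$ is bounded and reproduces piecewise polynomials. By Step 1, it approximates $G^2_p$ with squared error at most $C\sum_Ih_I^{2\beta+1}$.

Estimate each coefficient by Lemma \ref{Lavg}(i). On the support of $g_{I,l}$ we have $t\ge t_I/2\ge h_I/2$. For $g=\sum x_{I,l}g_{I,l}$ and $p\le m$, the right side of \eqref{var} is therefore at most $C\sum x_{I,l}^2h_I^{-4}t_I^{-m}$.
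\end{proof}

Let $\hat\G$ be the average of $\Xi$ over consecutive windows filling one third of $[0,T]$, and put $\mathbf e=\hat\G-\Est_\theta\Xi$. By Lemma \ref{Lavg}(ii), conditionally on the past,
\begin{equation}\label{cov}
\E_\theta\langle\mathbf e,x\rangle^2\le C\langle\Sigma x,x\rangle/T .
\end{equation}

\subsubsection*{Choice of the partition}

Let $\eta=T^{-1/(2\beta+m+5)}$ and $\vartheta\ge0$. The first interval is $[0,t_0]$, with $t_0=2^{-J}L\asymp\eta$ for an integer $J$. For $x=1,2,4,\dots,2^{J-1}$, cut $[xt_0,2xt_0]$ into $\lceil x^{1+\vartheta}\rceil$ equal intervals. Their length is $\asymp\eta x^{-\vartheta}$, and the corresponding eigenvalues of $\Sigma/T$ are $\asymp\eta^{2\beta+1}x^{4\vartheta-m}$. The first interval and $\R^{d_1}$ contribute at most a constant times the scale $x=1$.

The squared bias in Lemma \ref{Lest} is at most $CQ$, where
\[
Q=\eta^{2\beta+1}\sum_xx^{1-2\beta\vartheta}\asymp\eta^{2\beta+1}\vee\eta^{2\beta(1+\vartheta)},
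\]
with an extra factor $\log T$ if $2\beta\vartheta=1$. Summing the eigenvalues scale by scale gives
\begin{align}
\vartheta&=\frac m{2\beta+5}:& \frac{{\rm tr}\,\Sigma}{T}&\le CQ,& \eta^{2\beta(1+\vartheta)}&=r_T^2;\label{meshE}\\
\vartheta&=\frac{2m+1}{4\beta+9}:& \frac{({\rm tr}\,\Sigma^2)^{1/2}}{T}&\le CQ,& \eta^{2\beta(1+\vartheta)}&=\rho_T^2 .\label{meshT}
\end{align}
If $m=0$, then $2\beta\vartheta<1$ and the second term of $Q$ dominates. If $m=K-3$, then $\eta^{2\beta+1}=\gamma_T^2$. Since $\beta\ge2$, the equality $2\beta\vartheta=1$ occurs only for $(K,\beta)=(5,5/2)$ in \eqref{meshE}, and for $(4,9/2)$ in \eqref{meshT}. Thus $\sqrt Q$ is at most a constant times the upper rate of Theorem \ref{T2} in the first case, and of Theorem \ref{T1} in the second.

With the choice \eqref{meshE}, let $\hat\theta$ minimize $\|\hat\G-\G_\theta\|$, up to $1/T$, over a given subset of $\Theta$. By separability, this can be done measurably. By \eqref{cov} and the triangle inequality, uniformly over that subset,
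\begin{equation}\label{mindist}
\E_\theta\|\G_{\hat\theta}-\G_\theta\|^2\le CQ .
\end{equation}

\subsection{Proof of Proposition \ref{P2}}

Here $m=0$. Apply Lemma \ref{Lest} with equal intervals of length $h=\eta\asymp\epsilon^{1/(\beta+2)}$. Take the implied constant small enough that, by Lemma \ref{Linv},
\[
\|\Est_{\theta_1}\Xi-\Est_{\theta_0}\Xi\|\ge c\,\epsilon^{\beta/(\beta+2)} .
\]
Let $x$ be the unit vector along this difference. For a small constant $c$, the statistic $\zeta=ch^2\langle\Xi,x\rangle$ satisfies $\E[\zeta^2\mid Z]\le1$. Its two stationary means differ by at least $6\epsilon'$, where $\epsilon'\asymp\epsilon$ and $\epsilon'\le1$.

Replace $\zeta$ by $\zeta\one\{|\zeta|\le1/\epsilon'\}$, which moves each mean by at most $\epsilon'$. Let $\psi$ compare the average over all windows with the midpoint of the two new means. By Lemma \ref{Lavg}(ii), the errors at $\theta_0$ and $\theta_1$ are at most $Ce^{-cT\epsilon^2}$.

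If $d_\star(\theta,\theta_1)\le\xi\epsilon$, Proposition \ref{P1} gives $\E_\theta(1-\psi)\le Ce^{(C\xi^2-c)T\epsilon^2}$. It remains to take $\xi$ small. \qed

\subsection{Proof of Theorem \ref{T1}}\label{S4}

\subsubsection*{Construction of the test}

Let $Q$ correspond to \eqref{meshT}. Markov parameters satisfy {\bf A1} for every smoothness index, and the exponents of $r_T$ and $\gamma_T$ tend to $1/2$ as that index grows. Apply \eqref{mindist} to $\M$, on the first third of $[0,T]$, with a sufficiently large index in place of $\beta$. This gives $\hat\theta\in\M$ with
\[
\sup_{\theta\in\M}\E_\theta\|\G_{\hat\theta}-\G_\theta\|^2\le CQ .
\]
Compute $\hat\G_2$ and $\hat\G_3$ on the other two thirds, with the partition \eqref{meshT}, and set
\[
S=\langle\hat\G_2-\G_{\hat\theta},\hat\G_3-\G_{\hat\theta}\rangle .
\]

Put $\Delta=\Est_\theta\Xi-\G_{\hat\theta}$. Then $S-\|\Delta\|^2=\langle\Delta,\mathbf e_2+\mathbf e_3\rangle+\langle\mathbf e_2,\mathbf e_3\rangle$. Use \eqref{cov} for the first term, and twice in succession for the second. Given the first third,
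\[
\E_\theta(S-\|\Delta\|^2)^2\le C\frac{\langle\Sigma\Delta,\Delta\rangle}T+C\frac{{\rm tr}\,\Sigma^2}{T^2}\le C(Q\|\Delta\|^2+Q^2).
\]
On $\M$ it follows that $\E_\theta|S|\le CQ$. If $\theta\in\Theta'$ and $d(\theta,\M)\ge M\sqrt Q$, Lemma \ref{Linv} gives $\|\Delta\|\ge(cM-C)\sqrt Q$, whatever the value of $\hat\theta$. By the inequalities of Markov and Chebyshev, both errors of the test $\one\{S>MQ\}$ are $O(1/M)$ for large $M$.

\subsubsection*{The lower bound $\gamma_T$: short sojourns}

{\bf Step 1: the alternative.} Fix levels satisfying {\bf A2}, and fix $\omega\in(a,A)$. Choose a unit vector $(c_k)$ with
\begin{equation}\label{match}
\sum_kc_k\mu_k^p=0\qquad\text{for }0\le p\le K-2 .
\end{equation}
Let $\chi\in C_c^\infty(0,1)$ be nonzero and let $\kappa>0$ be small. Put
\[
\eta=T^{-\frac1{2\beta+K+2}},\qquad\varphi(t)=\kappa\eta^{\beta+2}\chi(t/\eta),\qquad h(t)=e^{-(K-1)\omega t}\varphi''(t).
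\]
For $0\le\tau\le1$, build $Z$ by concatenating independent \emph{segments}. A segment has label $k$ and length $t$ with density
\[
\nu_k(t)=\omega e^{-K\omega t}+\tau c_kh(t).
\]
The first segment is conditioned to have label $J_0$. For large $T$, $|c_kh|\le\frac12\omega e^{-K\omega t}$. Since $\sum_kc_k=0$, all lengths after the first are exponential with rate $K\omega$. For $\tau=0$, $Z$ is Markov with all rates equal to $\omega$.

Merging consecutive segments with equal labels shows that $Z$ is semi-Markov, with
\[
q_{kj}=\frac{p_j}{p_k}u_k,\qquad p_k=\int\nu_k=\frac1K+O(\eta^{\beta+1}),\qquad u_k=\sum_{l\ge1}\nu_k^{*l}.
\]
Take $\tau=1$ and write $u_k(t)=e^{-(K-1)\omega t}(\omega+z_k(t))$. For $h=0$ we would have $z_k=0$. Expanding the convolution series around that case gives
\[
z_k=c_k(\varphi''+2\omega\varphi'+\omega^2\varphi)*\sum_{l\ge0}\big(c_k(\varphi''+\omega\varphi')\big)^{*l}.
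\]
The function $\varphi''+\omega\varphi'$ has $L^1$ norm $O(\eta^{\beta+1})$. Hence $\|z_k\|_{C^\beta}\le C\kappa$, and $z_k=c_k\varphi''+O(\eta^{\beta+1})$ uniformly. The hazards are
\[
\alpha_{kj}(t)=\frac{p_j}{1-p_k}\cdot\frac{\omega+z_k(t)}{\int_0^\infty e^{-(K-1)\omega x}(\omega+z_k(t+x))\,dx}.
\]
So $\|\alpha_{kj}-\omega\|_{C^\beta}\le C\kappa$, and $\alpha_{kj}=\omega+c_k\varphi''+O(\eta^{\beta+1})$ uniformly. For small $\kappa$ and large $T$, this parameter $\theta^1$ lies in $\Theta$. Since $\varphi''$ has integral zero,
\begin{equation}\label{sep}
d(\theta^1,\M)\ge c\kappa\eta^{\beta+1/2}=c\kappa\gamma_T .
\end{equation}

{\bf Step 2: the information in one segment.} Stop the model after $n\asymp T$ segments, as in Section \ref{S1}. For $m\ge2$, the score in $\tau$ of segment $m$, with label $k$ and length $t$, is $s_m=c_kh(t)/\nu_k(t)$. All scores, including the first, are $O(\eta^\beta)$.

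For $4\le m\le n-1$, form the block of the four segments $m-2,m-1,m,m+1$. Let $x_1,x_2,y$ be the fractional parts of the lengths of segments $m-2,m-1,m+1$. Reveal the labels of these three segments, the integer parts of their lengths, and $\ell=x_1+x_2+t+y$. The label $k$ stays hidden. Let $\bar s_m$ be the conditional expectation of $s_m$ given the revealed variables and the increments of $Y$ on the block.

If $\ell>4$, then $t>1$ and $\bar s_m=0$. Otherwise the signal is uncertain on a set of measure at most $5$, and we apply \eqref{gram}. Given the revealed variables, the density of $(x_1,x_2,y)$ is within constant factors of the uniform density on $[0,1]^3\cap\{x_1+x_2+y<\ell\}$. With $\bar\ell=\ell\wedge1$, the pair $(x_1+x_2,t)$ therefore has density at most $C\bar\ell^{-2}$, and $x_1+x_2\le2\bar\ell$. Note that $x_1+x_2$ locates the start of segment $m$.

Take two conditionally independent copies of the block. Only pairs with $t,t'\le\eta$ contribute to \eqref{gram}, and these have probability at most $C(\eta/\bar\ell)^2$. The probability that, in addition, the two copies of segment $m$ overlap is at most $C(\eta/\bar\ell)^3$.

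For fixed lengths, the sum in \eqref{gram} over the two hidden labels is $O(\kappa^2\eta^{2\beta})$ times
\begin{equation}\label{labels}
\sum_{k,k'}c_kc_{k'}\exp\big(A_0+A_1\mu_k+A_2\mu_{k'}+A_3\mu_k\mu_{k'}\big).
\end{equation}
Here $A_0=O(1)$ and $A_1,A_2,A_3=O(\eta)$, because each label affects the signal only on an interval of length at most $\eta$. Also $A_3=0$ if the two intervals are disjoint.

By \eqref{match} and Taylor's formula, $\sum_kc_ke^{x\mu_k}=O(|x|^{K-1})$ for bounded $x$. So \eqref{labels} is always $O(\eta^{K-1})$, and it is $O(\eta^{2K-2})$ for disjoint intervals. The conditional second moment of $\bar s_m$ is thus at most
\[
C\kappa^2\eta^{2\beta}\big[\eta^{K-1}(\eta/\bar\ell)^3+\eta^{2K-2}(\eta/\bar\ell)^2\big]\le C\kappa^2\eta^{2\beta+K+2}\,\bar\ell^{-3}.
\]
Since $\PP(\ell\le x)\le Cx^4$, we have $\E\bar\ell^{-3}\le C$. This is why the block has four segments. We conclude that $\E\bar s_m^2\le C\kappa^2/T$.

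{\bf Step 3: conclusion.} Within a residue class modulo $4$, the $\bar s_m$ are independent and centred. As in \eqref{hide}, $\E[\one_\A s_m]=\E[\one_\A\bar s_m]$. The derivative in $\tau$ of the probability of any event is therefore at most $C\kappa\sqrt{n/T}+C\eta^\beta$ in absolute value. With $\theta^0$ the Markov parameter at $\tau=0$,
\begin{equation}\label{tv}
\sup_\A|\PP_{\theta^1}(\A)-\PP_{\theta^0}(\A)|\le C\kappa+o(1).
\end{equation}
Together with \eqref{sep}, this gives $\liminf_T\mathcal R_T(c\kappa\gamma_T)\ge1-C\kappa$ when $\Theta'=\Theta$.

\subsubsection*{The lower bound $\rho_T$: oscillating hazards}

Now let $\theta^0$ be a Markov parameter with rates in $(a,A)$, for which the smallest singular value of $R$ exceeds $a_0$. For $1\le k\le N$, put
\[
b_k(t)=\kappa N^{-\beta}\chi''(2Nt/L-N-k+1).
\]
The function $b_k$ and its first two primitives are supported in the $k$-th of $N$ equal subintervals of $[L/2,L]$. For $u\in\R^N$, let $b_u=\sum_ku_kb_k$. Then
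\begin{equation}\label{bumps}
\|b_u\|_2^2\asymp\kappa^2N^{-2\beta-1}|u|^2,\qquad\|b_u\|_\star^2\le C\kappa^2N^{-2\beta-5}|u|^2 .
\end{equation}
For $u\in[-1,1]^N$, let $\theta_u$ be obtained by adding $b_u$ to $\alpha_{12}$. The flows $\phi_{ik}$ are continuous functions of the embedded transition matrix and the mean sojourn times, and hence of the hazards in sup norm. So $\theta_u\in\Treg$ for small $\kappa$ and large $N$.

Take $N=\lceil T^{2/(4\beta+9)}\rceil$, and let $u$ be uniform on the cube. With probability tending to one, $d(\theta_u,\M)\ge\|b_u\|_2\ge c\kappa\rho_T$. Let $p(u)$ be the probability of $\A$ under $\theta_u$ in the stopped model of Section \ref{S1}. Integration by parts in each $u_k$ gives
\begin{equation}\label{stein}
\E_up(u)-p(0)=\int_0^1\tau\,\E_u\sum_k\frac{1-u_k^2}2\,(\partial_k^2p)(\tau u)\,d\tau .
\end{equation}

Fix a point of the cube and a diagonal matrix $\mathsf C$ with entries in $[0,1]$. Let $s_m\in\R^N$ collect the scores \eqref{score} in the directions $b_k$. Then
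\begin{equation}\label{second}
\sum_k\mathsf C_{kk}\partial_k^2p=\E\Big[\one_\A\Big(\sum_mt_m+2\sum_{m<m'}s_m^\top\mathsf Cs_{m'}\Big)\Big],
\end{equation}
where $t_m$ is $\sum_k\mathsf C_{kk}\partial_k^2q/q$ evaluated at sojourn $m$. The $t_m$ are martingale differences. Since
\[
|\partial_k^2q/q|\le(\I b_k)^2+2|b_k\,\I b_k|/a
\]
and the supports are disjoint, $|t_m|\le CN^{-2\beta-1}$. Their contribution to \eqref{second} is $O(\sqrt nN^{-2\beta-1})=o(1)$.

For the pairs we use the following inequality. Let $\sigma_m\in\R^N$ be martingale differences whose conditional covariances have norm at most $\lambda$. For any set $\mathcal P$ of pairs $m<m'$, conditioning on the past of $m'$ gives
\begin{equation}\label{pairs}
\E\Big(\sum_{\mathcal P}\sigma_m^\top\mathsf C\sigma_{m'}\Big)^2\le\lambda\sum_{m'}\E\Big|\sum_{m:(m,m')\in\mathcal P}\sigma_m\Big|^2\le N\lambda^2|\mathcal P| .
\end{equation}

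Call a pair \emph{near} if $m'-m\le2$, $m=1$ or $m'=n$. There are $O(n)$ near pairs. For $\sigma_m=s_m$ we may take $\lambda=CN^{-2\beta-1}$. The near pairs thus contribute $O(\sqrt nN^{-2\beta-1/2})=O(N^{7/4-\beta})=o(1)$.

For the other pairs, toss independent fair coins. Let $I$ be the set of $m\in\{2,\dots,n-1\}$ for which coins $m,m+1,m+2$ show heads, tails, tails. This set is sparse. It contains no near pair, and it contains each other pair with probability $1/64$. The sum over the other pairs is therefore $64$ times the mean, over the coins, of the sum over pairs in $I$.

For fixed $I$, \eqref{hide} lets us replace $s_m$ by $\bar s_m$. By Lemma \ref{Lblock} and \eqref{bumps}, we can then use \eqref{pairs} with $\lambda=C\kappa^2N^{-2\beta-5}$. These pairs contribute at most $C\kappa^2nN^{-2\beta-9/2}\le C\kappa^2$.

By \eqref{stein}, the mixture of the $\PP_{\theta_u}$ is within $C\kappa^2+o(1)$ of $\PP_{\theta^0}$ in total variation. Hence $\liminf_T\mathcal R_T(c\kappa\rho_T)\ge1-C\kappa^2$ for both choices of $\Theta'$. Letting $\kappa\to0$ in the two lower bounds completes the proof. \qed

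\subsection{Proof of Theorem \ref{T2}}

\subsubsection*{Upper bounds}

The bound for $\hat\theta$ follows from \eqref{mindist} and Lemma \ref{Linv}.

For the prior we use the following case of Ky Fan's inequality \cite{Fan}. If $X$ is a finite-dimensional simplex, and $f:X\times X\to\R$ is continuous and affine in its first variable, then
\[
\min_y\max_xf(x,y)\le\max_xf(x,x).
\]

The law $\PP_\theta$ is continuous in total variation with respect to $\mu$ and to the hazards in the sup norm on $[0,T]$. By the Arzel\`a--Ascoli theorem, there is a finite set $\Theta_T\subset\Theta'$ that approximates every point of $\Theta'$ within $1/T$, simultaneously in $d$ and in total variation. For priors $\Lambda,\Pi$ on $\Theta_T$, put
\[
f(\Lambda,\Pi)=\int\E_\theta\Big[\int d^2(\theta',\theta)\,\Pi(d\theta'\mid Y)\Big]\Lambda(d\theta).
\]
This function is continuous, because the likelihoods are positive and $d$ is bounded.

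When $\Lambda=\Pi$, the pairs $(\theta,Y)$ and $(\theta',Y)$ have the same law. The triangle inequality through $\hat\theta$ gives
\[
f(\Pi,\Pi)\le4\sup_{\theta\in\Theta'}\E_\theta d^2(\hat\theta,\theta).
\]
Ky Fan's inequality yields a prior for which the same bound holds at each $\theta\in\Theta_T$. Passing to all of $\Theta'$ adds $O(1/T)$.

\subsubsection*{Lower bounds}

A draw from the posterior is a randomized estimator, so it suffices to treat estimators. For small $\kappa$, \eqref{sep} and \eqref{tv} give the bound $c\gamma_T$ over $\Theta$ by the two-point argument.

For $r_T$, use the parameters $\theta_u\in\Treg$ with $N=\lceil T^{1/(2\beta+5)}\rceil$. By the Varshamov--Gilbert lemma \cite[Lemma 2.9]{Ts}, for $N\ge8$ there are at least $2^{N/8}$ points of $\{0,1\}^N$ at mutual Hamming distance at least $N/8$. By \eqref{bumps}, the corresponding parameters are $2c\kappa r_T$ apart in $d$, and $Td_\star^2(\theta_u,\theta^0)\le C\kappa^2N$.

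The events $\A_u=\{d(\hat\theta,\theta_u)<c\kappa r_T\}$ are disjoint. So one of them has $\PP_{\theta^0}(\A_u)\le2^{-N/8}$. For this $u$, Proposition \ref{P1} gives
\[
\PP_{\theta_u}(\A_u)\le Ce^{C\kappa^2N}(2^{-N/8}+e^{-T})^c,
\]
which tends to zero if $\kappa$ is small. \qed

\subsection{Proof of Theorem \ref{T3}}

{\bf Step 1: entropy.} We show that, for $\epsilon\le1$, $\Theta$ can be partitioned into at most $\exp(C\epsilon^{-1/(\beta+2)})$ sets of $d_\star$-diameter at most $\epsilon$.

On an interval of length at most one, a ball of radius $r$ in $C^{\beta+2}$ has sup norm entropy at most $C(r/\epsilon)^{1/(\beta+2)}$ at scale $\epsilon$ \cite[Theorem 2.7.1]{VW}. We apply this to $\I^2\alpha_{ij}$ on two families of intervals.
\begin{itemize}
\item On $[l,l+1]$, $l\ge1$, its norm is at most $Cl^2$. We use the scale $\epsilon e^{al/8}$.
\item On $[2^{-l-1},2^{-l}]$, $l\ge0$, rescaled to $[1/2,1]$, its norm is at most $C4^{-l}$. We use the scale $\epsilon2^{-3l/4}$.
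\end{itemize}
The entropies sum to at most $C\epsilon^{-1/(\beta+2)}$, and the weighted squared errors sum to at most $C\epsilon^2$. The levels add $K\log(C/\epsilon)$. This proves the claim.

Let $\Pi^{(l)}$ be uniform on a minimal $2^{-l}$-net of $(\Theta,d_\star)$. The prior $\sum_{l\ge1}2^{-l}\Pi^{(l)}$ then satisfies {\bf H2} at every point, with $\epsilon_T=T^{-(\beta+2)/(2\beta+5)}$.

{\bf Step 2: a global test.} Let $F=\{\theta\in\Theta:d(\theta,\theta_0)>(M\epsilon_T)^{\beta/(\beta+2)}\}$, with $M\ge1/\xi$. By Step 1, $F$ is a union of at most $e^{CT\epsilon_T^2}$ sets of $d_\star$-diameter at most $\epsilon_T$. For large $T$, apply Proposition \ref{P2} with $\epsilon=M\epsilon_T$ to one point of each set. Let $\psi$ be the maximum of these tests. For large $M$,
\[
\E_{\theta_0}\psi\to0,\qquad\sup_{\theta\in F}\E_\theta(1-\psi)\le Ce^{-cM^2T\epsilon_T^2}.
\]

{\bf Step 3: the denominator.} Let $\mathcal B=\{d_\star(\cdot,\theta_0)\le\epsilon_T\}$ and $x=C_1T\epsilon_T^2$. Define
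\[
\A=\Big\{\int_{\mathcal B}\frac{d\PP_\theta}{d\PP_{\theta_0}}\,\Pi_T(d\theta)<e^{-x}\Pi_T(\mathcal B)\Big\}.
\]
By Fubini's theorem, some $\theta\in\mathcal B$ has $\PP_\theta(\A)\le e^{-x}$. Proposition \ref{P1} gives
\[
\PP_{\theta_0}(\A)\le Ce^{CT\epsilon_T^2}(e^{-x}+e^{-T})^c,
\]
which tends to zero if $C_1$ is large.

Bayes' formula and {\bf H2} now give
\[
\E_{\theta_0}\Pi_T(F\mid Y)\le\E_{\theta_0}\psi+\PP_{\theta_0}(\A)+e^{(C_1+c_0)T\epsilon_T^2}\sup_{\theta\in F}\E_\theta(1-\psi).
\]
The right side tends to zero for $M$ large enough. \qed

\end{document}
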